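\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmax}{Argmax}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ninf}[1]{\lVert #1\rVert_\infty}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\C}{\mathcal C}
\newcommand{\smin}{\sigma^{\min}}

\title{Block Newton with greedy selection and isotropic perturbations can need $\exp(\Omega(N^{1/3}))$ iterations to escape a strict saddle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Isotropic random perturbations let gradient descent escape strict saddle points in polynomial time. We show that this fails for block Newton methods with greedy (Gauss-Southwell) selection. For every block size and every sufficiently large number $N$ of blocks, we construct a quadratic function whose Hessian has diagonal blocks of norm at most $1$ and an eigenvalue at most $-0.09$. Started at the saddle, the greedy method does not go below the saddle value during its first $T$ perturbations, except with probability at most $T\exp(-\Omega(N^{1/3}))$. The perturbations must be rotation invariant, but their times, sizes and radial distributions are arbitrary and may be chosen adaptively. The result covers every update that reduces the gradient of the selected block to a small absolute fraction of its norm, including exact block minimization. It extends to inexact block cubic Newton, on a function bounded below, when the perturbations have norm at most a small multiple of $N^{-5/2}$. On the same quadratic, exact block minimization with random selection escapes in $\mathcal O(N\log N)$ iterations after one Gaussian perturbation.

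\section{Introduction}\label{sec:intro}

The cubic Newton method has two main guarantees on non-convex problems: it makes the gradient smaller than $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations, and it finds approximate second-order stationary points~\cite{np}. Block coordinate versions reduce the cost of an iteration by using only a principal submatrix of the Hessian. They have been studied with cyclic selection~\cite{amaral}, with random selection~\cite{dr,zld} and, by Cristofari~\cite{cristofari}, with greedy selection. The greedy rule is attractive because it often makes more progress per iteration~\cite{nutini}, and the comparison in~\cite{cristofari} favors it when the rules have similar costs.

The guarantees in~\cite{cristofari} concern first-order stationarity. Second-order stationarity is harder for a block method, since an indefinite Hessian can be positive definite on every block. The method then sees no negative curvature and, like a first-order method, must rely on its dynamics to leave a saddle.

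For other selection rules, much is known about these dynamics. Gradient descent and cyclic block gradient descent, with suitable step sizes, avoid strict saddles from almost every starting point~\cite{lee}. Analogous results hold for random coordinate gradient descent at non-degenerate saddles~\cite{cll,cll2}. Avoidance alone gives no useful complexity bound, as gradient descent can spend exponential time on a chain of saddles~\cite{du}. The standard remedy is to add isotropic noise, either occasionally or at every iteration. This gives polynomial bounds for gradient methods~\cite{ge,jin17,jin21} and has also been applied to coordinate gradient methods~\cite{bornstein}. For greedy selection, Li, Lu and Wang~\cite{llw} treat certain saddles of an eigenvalue problem that can be left along one coordinate, and point out that the global non-convex analysis is open.

It is thus natural to ask whether perturbations turn a greedy block Newton method into a polynomial method for second-order stationarity. We prove that no schedule of isotropic perturbations does so.

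\subsection{Main contributions}

Let the variables be divided into $N$ blocks of size $q$, where $q\ge1$ is arbitrary and $N$ exceeds an absolute constant. We construct a quadratic function $F$ with a strict saddle at the origin. The smallest eigenvalue of its Hessian is at most $-0.09$, and the diagonal blocks have norm at most $1$. For methods started at the origin, we prove the following.
\begin{itemize}
\item With greedy selection and sufficiently accurate Newton updates, the objective stays at least $F(0)$ throughout the first $T$ perturbations, with probability at least $1-T\exp(-c_1N^{1/3})$ (Theorem~\ref{th:main}). Any adaptive sequence of rotation invariant perturbations is allowed, including noise at every iteration.
\item The same bound holds for the Inexact Block Cubic Newton (IBCN) method of~\cite{cristofari} with these greedy blocks, on a function satisfying the assumptions of that paper, if the perturbations have norm at most $c_2N^{-5/2}$ (Theorem~\ref{th:ibcn}).
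\item With uniformly random selection and exact block minimization, one Gaussian perturbation and $\mathcal O(N\log N)$ iterations suffice to go below $F(0)$ with any fixed probability less than one (Proposition~\ref{prop:random}).
\end{itemize}
As Table~\ref{tab} shows, the selection rule alone accounts for the gap. For $q=1$ the saddle is non-degenerate, and the lower bound applies to the classical Gauss-Southwell method with exact line search or with coordinate step sizes $1/L_i$.

\begin{table}[ht]
\centering
\caption{Iterations needed to go below $F(0)$ with probability $1/2$, using exact block minimization.}\label{tab}
\begin{tabular}{llll}
\hline
Block selection & Perturbations & Iterations & Reference\\
\hline
random & one, Gaussian & $\mathcal O(N\log N)$ & Proposition~\ref{prop:random}\\
greedy & any rotation invariant sequence & $\exp(\Omega(N^{1/3}))$ & Theorem~\ref{th:main}\\
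\hline
\end{tabular}
\end{table}

The proof starts from a quadratic in four variables on which the greedy rule keeps a thin cone of points away from the region of negative values. This alone says nothing about the perturbed method, because in four dimensions one perturbation reaches that region with constant probability. The main idea is to add variables that repair the effect of the noise. Selecting one of them puts the first four gradient components back into the cone, whatever their previous values. Moreover, a perturbation large enough to push those components out of the cone has a much larger effect on the derivatives of the added variables. The greedy rule therefore performs the repair first.

The constants are absolute but far from optimized, so the result is asymptotic. For $q>1$ the Hessian of our example is singular. We do not treat a step size common to all coordinates, curvature-weighted greedy rules, or blocks completed with random indices as in the experiments of~\cite{cristofari}.

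Section~\ref{sec:prelim} gives notation and a probabilistic estimate. Section~\ref{sec:alg} describes the methods, and Section~\ref{sec:fun} constructs the objective function. Section~\ref{sec:conv} proves the complexity bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and notations}\label{sec:prelim}

We write $\norm\cdot$ for the Euclidean norm and the induced matrix norm, and $e_i$ for the $i$th coordinate vector. Given a set of indices $\I$, the matrix $U_\I$ has columns $e_i$, $i\in\I$, and
\[
\nabla_\I F=U_\I^T\nabla F,\qquad \nabla^2_\I F=U_\I^T\nabla^2F\,U_\I .
\]
A \emph{strict saddle} is a stationary point at which the Hessian has a negative eigenvalue.

A random vector $\xi$ is \emph{rotation invariant} if $O\xi$ has the same law as $\xi$ for every orthogonal matrix $O$. Equivalently, its law is a mixture of uniform laws on spheres centered at the origin. Examples are $\mathcal N(0,r^2I)$ and the uniform law on a centered ball. If $W$ has orthonormal rows, then $W\xi$ is again rotation invariant.

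The next proposition says that rotation invariant noise is very unlikely to make a four-dimensional quantity large compared with a high-dimensional one. It holds whatever the size of the noise. The proof, given in Appendix~\ref{app}, adapts the classical use of superharmonic functions to prove transience of random walks.

\begin{proposition}\label{prop:drift}
Let $M\ge8$, $N\ge M+4$ and $d=(M-4)/2$. Let each of $A\in\R^{4\times N}$ and $B\in\R^{M\times N}$ have orthonormal rows. For $a\in\R^4$ and $b\in\R^M$ define
\[
\Psi(a,b)=(\norm a/\norm b)^d,
\]
with $\Psi=0$ if $a=0$, and $\Psi=+\infty$ if $b=0$ and $a\ne0$. Then every rotation invariant $\xi\in\R^N$ satisfies
\[
\E\,\Psi(a+A\xi,\,b+B\xi)\le\Psi(a,b)+D,\qquad D:=(M+2)\,20^d .
\]
\end{proposition}

We will also use Ville's inequality: a non-negative supermartingale $\{Z_k\}$ with deterministic initial value $Z$ satisfies $\mathbb P(\sup_kZ_k\ge t)\le Z/t$ for all $t>0$.

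\section{The perturbed greedy block Newton method}\label{sec:alg}

Let $n=qN$, and let $\J_1,\dots,\J_N$ be the partition of $\{1,\dots,n\}$ into consecutive blocks of size $q$. We consider Algorithm~\ref{alg}, applied to a function $F\colon\R^n\to\R$ with a strict saddle at the origin.

\begin{algorithm}[ht]
\caption{Perturbed greedy block Newton method}\label{alg}
\begin{algorithmic}[1]
\State Given $\delta\in(0,1)$, set $\bar x_0=0$
\For{$k=0,1,\dots$}
\State choose $\pi_k\in\{0,1\}$; draw a perturbation $\xi_k$ if $\pi_k=1$, and set $\xi_k=0$ otherwise
\State set $x_k=\bar x_k+\xi_k$
\State choose $i_k\in\argmax_i\norm{\nabla_{\J_i}F(x_k)}$ and set $\I_k=\J_{i_k}$
\State set $\bar x_{k+1}=x_k+U_{\I_k}s_k$, where $s_k$ is such that~\eqref{newton} holds
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Block selection}

Ties may be broken arbitrarily. The rule gives $\norm{\nabla_{\I_k}F(x_k)}\ge N^{-1/2}\norm{\nabla F(x_k)}$, and it is one of the two greedy procedures described in~\cite{cristofari}. In our example the partial derivatives within a block are equal. The results therefore also cover the rule that takes the $q$ largest partial derivatives in absolute value, with ties broken by index.

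\subsection{Block update}

We only require the inexact Newton condition
\begin{equation}\label{newton}
\norm{\nabla_{\I_k}F(\bar x_{k+1})}\le\delta\,\norm{\nabla_{\I_k}F(x_k)} .
\end{equation}
Exact block minimization satisfies~\eqref{newton} for every $\delta$. On our example, so does the block gradient step with step size $1/\norm{\nabla^2_{\I_k}F}$.

The IBCN method instead uses the cubic model
\[
m_k(s)=F(x_k)+\nabla_{\I_k}F(x_k)^Ts+\tfrac12s^T\nabla^2_{\I_k}F(x_k)s+\tfrac{\sigma_k}6\norm s^3,
\]
with parameters $\tau\ge0$ and $\sigma_0\ge\smin>0$. We need two of its properties~\cite{cristofari}. First, the trial step satisfies
\begin{equation}\label{ibcn}
\norm{\nabla m_k(s_k)}\le\tau\norm{s_k}^2,\qquad m_k(s_k)\le m_k(0).
\end{equation}
Second, if the objective agrees with its quadratic model at the trial point, then the step is accepted and $\sigma_{k+1}\in[\smin,\sigma_k]$. By \emph{perturbed IBCN} we mean Algorithm~\ref{alg} with line~6 replaced by an IBCN update. No step is taken when the gradient is zero.

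\subsection{Perturbations}

Let $\mathcal F_{k-1}$ contain the whole history before $\xi_k$ is drawn, including $\bar x_k$ and $\pi_k$. Our only assumption is that \emph{the conditional law of $\xi_k$ given $\mathcal F_{k-1}$ is rotation invariant}. This includes occasional perturbations in a ball~\cite{jin17}, Gaussian noise at every iteration~\cite{jin21}, and radii that depend on the observed gradients. We denote the number of perturbations up to iteration $k$ by
\[
P_k=\pi_0+\dots+\pi_k .
\]

\section{The objective function}\label{sec:fun}

\subsection{A trapping cone in four variables}

Let $\alpha=0.95$, $\beta=0.15$, $\gamma=0.01$ and
\[
Q=\begin{bmatrix}1&-\gamma&-\alpha&\beta\\-\gamma&1&\beta&-\alpha\\-\alpha&\beta&1&0\\\beta&-\alpha&0&1\end{bmatrix},
\qquad p=\begin{bmatrix}1\\1\\0\\0\end{bmatrix}.
\]
On the vectors of the form $(a,a,b,b)$ and $(a,-a,b,-b)$, the matrix $Q$ acts on $(a,b)$ as
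\[
\begin{bmatrix}0.99&-0.8\\-0.8&1\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}1.01&-1.1\\-1.1&1\end{bmatrix},
\]
respectively. The determinants are $0.35$ and $-0.2$, so $Q$ is non-singular and has exactly one negative eigenvalue. The Rayleigh quotient at $(1,-1,1,-1)$ is $-0.095$. Setting $\mu(g)=(g_1+g_2)/2$ and $\nu(g)=(g_1-g_2)/2$, we also get
\begin{equation}\label{form}
g^TQ^{-1}g=\tfrac{40}7\mu(g)^2-10\,\nu(g)^2\qquad\text{if }g_3=g_4=0 .
\end{equation}

For the function $\frac12w^TQw$, exact minimization over the $i$th variable replaces the gradient $g=Qw$ with $g-g_iQe_i$. We call this an \emph{exact step on $i$}. It decreases $g^TQ^{-1}g$ by $g_i^2$.

\begin{lemma}\label{lem:cycle}
Start from $(1+\nu,1-\nu,0,0)$, with $0\le\nu\le1/600$. Take exact steps on $1$, then on $2$, then on $3$ and $4$ in either order.
\begin{enumerate}
\item[(i)] Before the second step, entry $2$ exceeds all the others by at least $0.01$ in absolute value. Before the third step, entries $3$ and $4$ both exceed entries $1$ and $2$ by this margin. Before the fourth step, the entry about to be used exceeds all the others by this margin.
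\item[(ii)] The final vector $g'$ satisfies $g'_3=g'_4=0$, $\mu(g')\ge0.648$ and $|\nu(g')|\le0.001$.
\item[(iii)] All five vectors satisfy $g^TQ^{-1}g\ge2$ and $\ninf g\le1.01$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\begin{align*}
a_1&=1+\nu, & a_3&=\alpha a_1-\beta a_2=0.7985+1.0985\,\nu,\\
a_2&=1-\nu+\gamma a_1=1.01-0.99\,\nu, & a_4&=\alpha a_2-\beta a_1=0.8095-1.0905\,\nu .
\end{align*}
The first two steps produce $(0,a_2,\alpha a_1,-\beta a_1)$ and $(\gamma a_2,0,a_3,a_4)$. The third produces
\[
(\gamma a_2+\alpha a_3,\,-\beta a_3,\,0,\,a_4)\quad\text{or}\quad(\gamma a_2-\beta a_4,\,\alpha a_4,\,a_3,\,0).
\]
We have $1<a_2\le1.01$, $\alpha a_1<0.96$ and $a_3,a_4\in[0.79,0.81]$. After the third step, the first two entries are thus at most $0.0101+0.95\cdot0.81<0.78$ in absolute value. This proves~(i).

In both orders, $g'=(\gamma a_2+\alpha a_3-\beta a_4,\ \alpha a_4-\beta a_3,\ 0,\ 0)$. Hence
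\[
\mu(g')=0.64825-0.00175\,\nu,\qquad \nu(g')=-0.001+1.199\,\nu,
\]
which gives~(ii). By~\eqref{form}, $g'^TQ^{-1}g'\ge5\mu(g')^2>2$. The form is at least as large at the earlier vectors, and the bound on the sup-norm can be read from the formulas above.
\end{proof}

The coefficient $1.199$ reflects the instability of the saddle. The offset $-0.001$ comes from updating the larger of the first two entries first, and it opposes that instability. We now show that this mechanism tolerates small relative errors at every step.

Given $\delta\in(0,1)$, a \emph{move} replaces a vector $\hat g\in\R^4$ with
\begin{equation}\label{move}
g-\omega g_iQe_i,\qquad\text{where}\quad\ninf{g-\hat g}\le\delta\ninf g,\quad|g_i|=\ninf g,\quad|\omega-1|\le\delta .
\end{equation}
Let $\C_\delta$ be the set of vectors reachable by finitely many moves, possibly none, from a vector of the form
\begin{equation}\label{seed}
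tp+e,\qquad t\in\R,\quad\ninf e\le\delta|t| .
\end{equation}

\begin{proposition}\label{prop:cone}
There exists $\delta\in(0,1/5]$ such that $g^TQ^{-1}g\ge\ninf g^2$ for all $g\in\C_\delta$.
\end{proposition}

\begin{proof}
All constants in $\mathcal O(\cdot)$ are absolute. We choose $\eta>0$ small, and then $\delta$ small compared with $\eta$. Let
\[
K=\{g\colon|\nu(g)|\le|\mu(g)|/620,\ \ |g_3|\le\eta|\mu(g)|,\ \ |g_4|\le\eta|\mu(g)|\}.
\]
For small $\delta$, the set $K$ contains all vectors~\eqref{seed}. It suffices to show that four consecutive moves from any $\hat g\in K$ end in $K$, and that the desired inequality holds along the way. A move from $0$ leads to $0$, so let $\hat g\ne0$.

Let $g$ be the vector used in~\eqref{move} for the first move. Moves commute with multiplication by non-zero scalars, so we may assume that $\mu(g)=1$. Then $|\nu(g)|\le1/600$ and $g_3,g_4=\mathcal O(\eta+\delta)$. In particular, the first index is $1$ or $2$. The simultaneous exchange $1\leftrightarrow2$, $3\leftrightarrow4$ preserves $Q$ and $K$, so we may assume that the first index is $1$. Then $\nu(g)\ge0$.

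Compare the moves with the exact steps of Lemma~\ref{lem:cycle} for $\nu=\nu(g)$. On bounded vectors, a move with index $i$ is the linear map $\hat g\mapsto\hat g-\hat g_iQe_i$ plus an error $\mathcal O(\delta)$. As long as the indices agree, the two sequences therefore differ by $\mathcal O(\eta+\delta)$. By the margins in~(i), the second index is $2$, the third is $3$ or $4$, and the fourth is the remaining one. The comparison thus holds for all four moves.

By~(iii), all five vectors satisfy the desired inequality. By~(ii) and $1/648<1/620$, the final vector satisfies $\mu\ge0.6$ and $|\nu|\le\mu/620$. Finally, a move with index $i$ leaves an $i$th entry of size $\mathcal O(\delta)$. Since $Q_{34}=0$, entries $3$ and $4$ of the final vector are both $\mathcal O(\delta)$. They are at most $0.6\,\eta$ in absolute value when $\delta$ is small compared with $\eta$. Hence the final vector lies in $K$.
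\end{proof}

From now on, $\delta$ is the absolute constant of Proposition~\ref{prop:cone}, and $\C=\C_\delta$.

\subsection{Reset and auxiliary variables}

Define the absolute constants
\begin{equation}\label{const}
\Gamma=\sum_{i,j}|(Q^{-1})_{ij}|,\quad
c=\min\Bigl\{\frac\delta9,\frac1{3\Gamma}\Bigr\},\quad
R=20\exp(8),\quad
C_1=\Bigl\lceil\Bigl(\frac{30R}{c^2\delta}\Bigr)^2\Bigr\rceil .
\end{equation}
Note that $\Gamma\ge p^TQ^{-1}p=40/7$ and $c\le1/45$. Let $M=\lfloor(N/(2C_1))^{1/3}\rfloor$. There are absolute constants $N_0$ and $c_1>0$ such that $M\ge\max\{8,c_1N^{1/3}\}$ for all $N\ge N_0$.

We split $x\in\R^N$ into \emph{core} variables $w\in\R^4$, \emph{reset} variables $z\in\R^M$ and \emph{auxiliary} variables $y$. The auxiliary variables are divided into $M$ groups $(y_{jl})_l$, $j=1,\dots,M$, each of size at least $C_1M^2$. This is possible because $4+M+C_1M^3\le N$. Define the linear maps
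\[
g(x)=Qw+c\Bigl(\sum_{j=1}^Mz_j\Bigr)p,\qquad
v_j(x)=c^2\Bigl(z_j+\frac1{10}\sum_ly_{jl}\Bigr),\quad j=1,\dots,M,
\]
and the quadratic function
\begin{equation}\label{f}
f(x)=\frac12\,g(x)^TQ^{-1}g(x)+\frac1{2c^2}\norm{v(x)}^2+\frac{c^2}{200}\norm y^2 .
\end{equation}
Its partial derivatives are
\begin{equation}\label{grad}
\nabla_wf=g,\qquad
\frac{\partial f}{\partial z_j}=v_j+c\,p^TQ^{-1}g,\qquad
\frac{\partial f}{\partial y_{jl}}=\frac{v_j}{10}+\frac{c^2}{100}y_{jl}.
\end{equation}
We write $H=\nabla^2f$ and $\lambda(x)=\ninf{\nabla f(x)}$.

\begin{lemma}\label{lem:H}
The matrix $H$ is non-singular and has exactly one negative eigenvalue, which is at most $-0.09$. Its entries are at most $1$ in absolute value. Its diagonal entries are $1$, $47c^2/7$ and $c^2/50$ for core, reset and auxiliary variables, respectively. Moreover, for an absolute constant $C_2\ge1$ and all $x$,
\begin{gather}
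\ninf{g(x)}\le\lambda(x),\qquad\ninf{v(x)}\le2\lambda(x),\label{low}\\
\lambda(x)\le\ninf{g(x)}+\ninf{v(x)}+\tfrac{c^2}{100}\norm y,\label{up}\\
\norm x_1\le C_2N\lambda(x).\label{eb}
\end{gather}
\end{lemma}

\begin{proof}
The change of variables $x\mapsto(g,v,y)$ is invertible, so the inertia of $H$ follows from~\eqref{f} and the inertia of $Q$. Since $Q$ is a principal submatrix of $H$, the negative eigenvalue is at most $-0.095$. The entries of $H$ are obtained by differentiating~\eqref{grad}.

Inequalities~\eqref{low} and~\eqref{up} follow from~\eqref{grad} and $c|p^TQ^{-1}g|\le c\Gamma\ninf g\le\ninf g$. Next, \eqref{grad} and~\eqref{low} give $|y_{jl}|\le120\lambda(x)/c^2$. The definition of $v$ then gives $\norm z_1=\mathcal O(N\lambda(x))$, and the definition of $g$ gives the same bound for $\norm w_1$. This proves~\eqref{eb}.
\end{proof}

\subsection{Blocks of arbitrary size}\label{sub:blocks}

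Let $W\in\R^{N\times n}$ be the matrix whose $i$th row is $q^{-1/2}$ times the indicator of $\J_i$. Its rows are orthonormal. Our objective function is
\begin{equation}\label{F}
F(x)=f(Wx),\qquad x\in\R^n .
\end{equation}
The non-zero eigenvalues of $\nabla^2F=W^THW$ are those of $H$, and
\[
\norm{\nabla_{\J_i}F(x)}=|\nabla_if(Wx)|,\qquad\norm{\nabla^2_{\J_i}F}=H_{ii}\le1 .
\]
A step in the block $\J_i$ changes only the $i$th entry of $Wx$. Also, $W\xi_k$ is conditionally rotation invariant and $\norm{W\xi_k}\le\norm{\xi_k}$. Therefore, multiplying a run of Algorithm~\ref{alg} on $F$ by $W$ gives a run of Algorithm~\ref{alg} on $f$ with $q=1$.

\section{Convergence analysis}\label{sec:conv}

In Subsection~\ref{sub:trap} we find a condition on the perturbations that keeps the iterates above the saddle value, and we bound the probability that it fails. In Subsection~\ref{sub:compl} we deduce the lower bounds. Random selection is treated in Subsection~\ref{sub:random}.

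\subsection{Trapping of the iterates}\label{sub:trap}

Here we consider Algorithm~\ref{alg} on $f$ with $q=1$, and write $\lambda_k=\lambda(x_k)$. Condition~\eqref{newton} means that
\begin{equation}\label{step}
s_k=-\omega_k\frac{\nabla_{i_k}f(x_k)}{H_{i_ki_k}}\qquad\text{for some $\omega_k$ with }|\omega_k-1|\le\delta .
\end{equation}
Since $0<H_{ii}\le1$ and $\delta\le1/5$, it follows that
\begin{equation}\label{decr}
f(\bar x_{k+1})\le f(x_k)-\tfrac12(1-\delta^2)\lambda_k^2\le f(x_k)-\tfrac14\lambda_k^2 .
\end{equation}

The next lemma describes the steps outside the core. It holds at every point $x_k$, because the greedy rule makes the step long compared with all current partial derivatives.

\begin{lemma}\label{lem:steps}
If $i_k$ is a reset variable, then $g(\bar x_{k+1})\in\C$. If $i_k$ is an auxiliary variable, then $g(\bar x_{k+1})=g(x_k)$ and $|v_j(\bar x_{k+1})|\ge|v_j(x_k)|$ for all $j$.
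\end{lemma}

\begin{proof}
For a reset variable, $g(\bar x_{k+1})=tp+g(x_k)$ with $t=cs_k$. By~\eqref{step},
\[
|t|\ge c\cdot\frac45\cdot\frac{7\lambda_k}{47c^2}\ge\frac{\lambda_k}{9c}.
\]
Thus $\ninf{g(x_k)}\le\lambda_k\le9c|t|\le\delta|t|$, and $g(\bar x_{k+1})$ has the form~\eqref{seed}.

A step on $y_{jl}$ changes neither $g$ nor $v_{j'}$ for $j'\ne j$. By~\eqref{step} and~\eqref{low}, the change in $v_j$ has absolute value
\[
\frac{c^2}{10}|s_k|\ge\frac{c^2}{10}\cdot\frac45\cdot\frac{50\lambda_k}{c^2}=4\lambda_k\ge2|v_j(x_k)| .
\]
Hence $|v_j|$ does not decrease.
\end{proof}

Let $S_k$ be the sum of the perturbations made since the last step on a core or reset variable. Formally, $\bar S_0=0$ and
\[
S_k=\bar S_k+\xi_k,\qquad
\bar S_{k+1}=\begin{cases}S_k&\text{if $i_k$ is an auxiliary variable,}\\0&\text{otherwise.}\end{cases}
\]
We say that iteration $k$ is \emph{protected} if
\begin{equation}\label{prot}
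\ninf{g(S_k)}\le\frac\delta2\ninf{v(x_k)} .
\end{equation}

\begin{proposition}\label{prop:trap}
If iterations $0,\dots,k$ are protected, then $f(x_k)\ge\lambda_k^2/5$ and $f(\bar x_{k+1})\ge0$.
\end{proposition}

\begin{proof}
Let $\hat g_j=g(x_j-S_j)=g(\bar x_j-\bar S_j)$. We first show by induction that $\hat g_j\in\C$ for all $j\le k$. We have $\hat g_0=0\in\C$. Assume that $\hat g_j\in\C$, with $j<k$.
\begin{itemize}
\item If $i_j$ is auxiliary, then $\hat g_{j+1}=\hat g_j$ by Lemma~\ref{lem:steps}.
\item If $i_j$ is a reset variable, then $\hat g_{j+1}=g(\bar x_{j+1})\in\C$ by the same lemma.
\item If $i_j$ is a core variable, the greedy rule gives $|g_{i_j}(x_j)|=\ninf{g(x_j)}=\lambda_j$. From~\eqref{prot} and~\eqref{low},
\[
\ninf{g(x_j)-\hat g_j}=\ninf{g(S_j)}\le\delta\lambda_j=\delta\ninf{g(x_j)} .
\]
By~\eqref{step}, $\hat g_{j+1}=g(x_j)-\omega_jg_{i_j}(x_j)Qe_{i_j}$. This is a move from $\hat g_j$, so $\hat g_{j+1}\in\C$.
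\end{itemize}

Now write $g(x_k)=\hat g_k+e$ and $V=\ninf{v(x_k)}$, so that $\ninf e\le V$ by~\eqref{prot}. Proposition~\ref{prop:cone} gives
\[
g(x_k)^TQ^{-1}g(x_k)\ge\ninf{\hat g_k}^2-2\Gamma\ninf{\hat g_k}V-\Gamma V^2\ge\tfrac12\ninf{\hat g_k}^2-3\Gamma^2V^2 .
\]
Let $y$ be the auxiliary part of $x_k$. Since $3\Gamma^2\le1/(2c^2)$, it follows from~\eqref{f} that
\[
2f(x_k)\ge\frac12\ninf{\hat g_k}^2+\frac{V^2}{2c^2}+\frac{c^2}{100}\norm y^2 .
\]
By~\eqref{up}, $\lambda_k\le\ninf{\hat g_k}+2V+\frac{c^2}{100}\norm y$. The Cauchy-Schwarz inequality then yields
\[
\lambda_k^2\le\Bigl(2+8c^2+\frac{c^2}{100}\Bigr)\,2f(x_k)\le5f(x_k).
\]

For the last assertion, replace $\xi_{k+1}$ with $0$. Iteration $k+1$ is then protected: either $S_{k+1}=0$, or $S_{k+1}=S_k$ and $\ninf v$ has not decreased. The first assertion gives $f(\bar x_{k+1})\ge0$.
\end{proof}

\begin{proposition}\label{prop:prob}
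For every integer $T\ge1$, with probability at least $1-T\exp(-M)$, all iterations $k$ with $P_k\le T$ are protected.
\end{proposition}

\begin{proof}
Let the rows of $A$ be an orthonormal basis of the row space of the linear map $g$. Each row of $g$ has squared norm at most $2+c^2M\le2M$. The rows of $v$ have disjoint supports and norm at least $c^2\sqrt{C_1}M/10$. Let $B$ be obtained by normalizing them. Then, for all $S,x\in\R^N$,
\[
\ninf{g(S)}\le\sqrt{2M}\,\norm{AS},\qquad
\norm{Bx}\le\frac{10\sqrt M}{c^2\sqrt{C_1}\,M}\ninf{v(x)} .
\]
Set $\Psi_k=\Psi(AS_k,Bx_k)$. If $\Psi_k<R^d$, then $\norm{AS_k}\le R\norm{Bx_k}$, and~\eqref{const} gives
\[
\ninf{g(S_k)}\le\frac{10\sqrt2\,R}{c^2\sqrt{C_1}}\ninf{v(x_k)}\le\frac\delta2\ninf{v(x_k)} .
\]
So iteration $k$ is protected whenever $\Psi_k<R^d$.

Put $\Psi_{-1}=0$ and $P_{-1}=0$. For all $k\ge0$ we have
\[
\Psi(A\bar S_k,B\bar x_k)\le\Psi_{k-1}.
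\]
Indeed, either $\bar S_k=0$ and the left-hand side vanishes, or $i_{k-1}$ is auxiliary. In the latter case $\bar S_k=S_{k-1}$, and $\norm{B\bar x_k}\ge\norm{Bx_{k-1}}$ by Lemma~\ref{lem:steps}. Applying Proposition~\ref{prop:drift} to the conditional law of $\xi_k$ when $\pi_k=1$, we obtain
\[
\E[\Psi_k\mid\mathcal F_{k-1}]\le\Psi_{k-1}+D\pi_k .
\]
Define $Z_k=\Psi_k+D(T-P_k)$ if $P_k\le T$, and $Z_k=0$ otherwise. Since $P_k$ is non-decreasing and $\mathcal F_{k-1}$-measurable, $\{Z_k\}$ is a non-negative supermartingale with $Z_{-1}=DT$. By Ville's inequality, the probability that $\Psi_k\ge R^d$ for some $k$ with $P_k\le T$ is at most
\[
\frac{DT}{R^d}=T(M+2)\exp(16-4M)\le T\exp(-M),
\]
where we have used $M\ge8$.
\end{proof}

\subsection{Worst-case iteration complexity}\label{sub:compl}

We can now prove the main result.

\begin{theorem}\label{th:main}
There are absolute constants $\delta>0$, $c_1>0$ and $N_0$ such that, for all $N\ge N_0$ and $q\ge1$, the quadratic function $F$ in~\eqref{F} has the following properties.
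\begin{enumerate}
\item[(i)] The origin is a strict saddle, with $F(0)=0$ and $\lambda_{\min}(\nabla^2F)\le-0.09$, and $\norm{\nabla^2_{\J_i}F}\le1$ for all $i$. If $q=1$, then $\nabla^2F$ is non-singular.
\item[(ii)] Run Algorithm~\ref{alg} with this $\delta$ and with any conditionally rotation invariant perturbations. For every integer $T\ge1$, with probability at least $1-T\exp(-c_1N^{1/3})$,
\[
F(x_k)\ge F(0)\quad\text{and}\quad F(\bar x_{k+1})\ge F(0)\qquad\text{for all $k$ such that }P_k\le T .
\]
\item[(iii)] On the same event, if at most $T$ perturbations are ever made, then $\nabla F(x_k)\to0$. If also $q=1$, then $x_k$ converges to the saddle.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~(i) follows from Lemma~\ref{lem:H} and Subsection~\ref{sub:blocks}, which also reduces (ii) and~(iii) to the case $q=1$. Part~(ii) follows from Propositions~\ref{prop:trap} and~\ref{prop:prob} and from $M\ge c_1N^{1/3}$. For~(iii), after the last perturbation~\eqref{decr} gives $0\le f(x_{k+1})\le f(x_k)-\lambda_k^2/4$. Hence $\lambda_k\to0$, and $x_k\to0$ by~\eqref{eb}.
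\end{proof}

Since $P_k\le k+1$, any version of Algorithm~\ref{alg} needs at least $\frac12\exp(c_1N^{1/3})$ iterations to go below $F(0)$ with probability $1/2$. The case $T=q=1$ concerns the unperturbed Gauss-Southwell method with exact line search. From a standard Gaussian starting point, it converges to a non-degenerate strict saddle with probability at least $1-\exp(-c_1N^{1/3})$.

We next consider cubic steps. To obtain a problem with a finite optimal value, define
\[
\Phi(x)=F(x)+\max\{\norm{Wx}-1,0\}^3 .
\]
The Hessian of $\Phi$ is Lipschitz continuous with an absolute constant. Moreover, $\Phi$ is a coercive function of $Wx$, so it is bounded below and its Hessian is bounded on every level set. These are the assumptions of~\cite{cristofari}. Evaluating $\Phi$ at a unit eigenvector for the negative eigenvalue of $\nabla^2F$ shows that $\inf\Phi\le-0.045$.

\begin{theorem}\label{th:ibcn}
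For every choice of the IBCN parameters, there exists $c_2>0$, depending only on $\tau$, $\smin$ and $\sigma_0$, with the following property. Let $N\ge N_0$ and $q\ge1$. Run perturbed IBCN on $\Phi$ with conditionally rotation invariant perturbations satisfying $\norm{\xi_k}\le c_2N^{-5/2}$. For every integer $T\ge1$, with probability at least $1-T\exp(-c_1N^{1/3})$,
\[
\Phi(x_k)\ge0\quad\text{and}\quad\lambda_{\min}(\nabla^2\Phi(x_k))\le-0.09\qquad\text{for all $k$ such that }P_k\le T .
\]
\end{theorem}

\begin{proof}
Let $h=c^2/50=\min_iH_{ii}$, let $\lambda_k=\lambda(Wx_k)=\norm{\nabla_{\I_k}F(x_k)}$, and set
\[
\bar\lambda=\min\biggl\{\frac{\delta^3(\smin h/3)^2}{(\tau+\sigma_0/2)^3},\ \frac1{C_2N+2/h}\biggr\}.
\]
Consider a modified method on the quadratic $F$. It takes the IBCN step when $\lambda_k\le\bar\lambda$, and otherwise minimizes exactly over the block, leaving $\sigma_k$ unchanged. Since $F$ is quadratic, all IBCN steps are accepted and $\sigma_k\in[\smin,\sigma_0]$.

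We first check~\eqref{newton} for the IBCN steps. A step in the selected block decreases $F$ by at most $\lambda_k^2/(2h)$. The second condition in~\eqref{ibcn} thus gives $\norm{s_k}^3\le3\lambda_k^2/(\smin h)$. From the first condition,
\[
\begin{split}
\norm{\nabla_{\I_k}F(\bar x_{k+1})}
&=\bigl\lVert\nabla m_k(s_k)-\tfrac{\sigma_k}2\norm{s_k}s_k\bigr\rVert\\
&\le\Bigl(\tau+\frac{\sigma_0}2\Bigr)\Bigl(\frac3{\smin h}\Bigr)^{2/3}\lambda_k^{4/3}\le\delta\lambda_k .
\end{split}
\]
The modified method is therefore an instance of Algorithm~\ref{alg}. We work on the event of Proposition~\ref{prop:prob} and consider only iterations with $P_k\le T$.

Next we bound $\lambda_k$. Let $r=c_2N^{-5/2}$, $F_k=F(x_k)$, $F_{-1}=0$ and $\theta=1/(2C_2N)$. From $f(x)=\frac12x^T\nabla f(x)$ and~\eqref{eb}, we have $F_k\le C_2N\lambda_k^2/2$. Hence~\eqref{decr} gives $F(\bar x_k)\le(1-\theta)F_{k-1}$. Proposition~\ref{prop:trap} gives $\norm{\nabla F(x_k)}^2\le5NF_k$, and $\norm H\le N$ by Lemma~\ref{lem:H}. Therefore
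\[
\begin{split}
F_k&=F(\bar x_k)+\nabla F(x_k)^T\xi_k-F(\xi_k)\\
&\le(1-\theta)F_{k-1}+r\sqrt{5NF_k}+\frac{Nr^2}2
\le(1-\theta)F_{k-1}+\frac\theta2F_k+\frac{3Nr^2}\theta .
\end{split}
\]
By induction, $F_k\le6Nr^2/\theta^2$. It follows that
\[
\lambda_k\le\sqrt{5F_k}\le11C_2N^{3/2}r=\frac{11C_2c_2}N .
\]
The quantity $N\bar\lambda$ is bounded below by a positive constant depending only on $\tau$, $\smin$ and $\sigma_0$. We can thus choose $c_2$ so that $\lambda_k\le\bar\lambda$, and the modified method then takes only IBCN steps.

Finally, by~\eqref{eb} and~\eqref{step}, both $\norm{Wx_k}$ and $\norm{W\bar x_{k+1}}$ are at most $(C_2N+2/h)\lambda_k\le1$. At such points $\Phi$ and $F$ have the same value, gradient and Hessian. So the modified method on $F$ coincides with perturbed IBCN on $\Phi$ during these iterations, and the result follows from Theorem~\ref{th:main}.
\end{proof}

\subsection{Comparison with random selection}\label{sub:random}

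The saddle of $F$ is easy to leave when the blocks are chosen at random. The proof compares starting points that differ along the direction of negative curvature, an idea due to Jin et al.~\cite{jin17}. This comparison works here because all these starting points share the same sequence of blocks.

\begin{proposition}\label{prop:random}
Let $N\ge N_0$, $r>0$ and $x_0\sim\mathcal N(0,r^2I)$. At every iteration, choose a block independently and uniformly at random and minimize $F$ exactly over it, with no further perturbations. Let $K\ge1$, $\epsilon\in(0,1)$ and $k\ge13N\log(2500KN/\epsilon^4)$. Then $F(x_k)\le-Kr^2$ with probability at least $1-\epsilon$.
\end{proposition}

\begin{proof}
By Subsection~\ref{sub:blocks} and homogeneity, we may take $q=r=1$. Then $x_k=L_kx_0$, where the random matrix $L_k$ is independent of $x_0$ and satisfies $f(L_kx)\le f(x)$ for all $x$. Let $u$ be a unit eigenvector of $H$ for its negative eigenvalue $-\kappa$, and set $G_k=-f(L_ku)\ge\kappa/2$.

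If $f(x)=-G<0$, then $\norm{Hx}^2\ge\kappa^2(u^Tx)^2\ge2\kappa G$. Minimization over variable $i$ multiplies $G$ by $1+b_i$, where $b_i=(Hx)_i^2/(2H_{ii}G)$. Thus $b:=\sum_ib_i\ge\kappa\ge0.09$, and
\[
\frac1N\sum_i\frac1{1+b_i}\le1-\frac1N\cdot\frac b{1+b}\le1-\frac1{13N}.
\]
It follows that $\E[1/G_k]\le23\exp(-k/(13N))$.

Write $x_0=t_0u+x'$ with $x'\perp u$. Then $f(x')\ge0$ and $\E f(x')=(\operatorname{tr}H+\kappa)/2\le N$. The function $t\mapsto f(L_k(tu+x'))$ is a quadratic polynomial with leading coefficient $-G_k$. It is bounded above by $f(x')$, since $f(tu+x')\le f(x')$. Denoting its maximizer by $t^*$, we get
\[
f(x_k)\le f(x')-G_k(t_0-t^*)^2,
\]
where $t_0$ is standard normal and independent of $t^*$. Each of the inequalities
\[
f(x')\le\frac{3N}\epsilon,\qquad|t_0-t^*|\ge\frac\epsilon3,\qquad G_k\ge\frac\epsilon{69}\exp\Bigl(\frac k{13N}\Bigr)
\]
fails with probability at most $\epsilon/3$. When all three hold,
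\[
f(x_k)\le\frac{3N}\epsilon-\frac{2500}{621}\cdot\frac{KN}\epsilon\le-K .\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that isotropic perturbations do not give greedy block Newton methods a polynomial bound for escaping strict saddles. A single saddle, with negative curvature of the same order as the largest block curvature, can hold the method for $\exp(\Omega(N^{1/3}))$ perturbations, however their times and sizes are chosen. For perturbations of norm at most $c_2N^{-5/2}$, the same is true of IBCN. With exact block minimization, random selection leaves that saddle in $\mathcal O(N\log N)$ iterations. The advantage of the greedy rule for first-order stationarity can thus be reversed for second-order stationarity.

We do not know whether the exponent $1/3$ is the best possible. Our reset variables rely on long Newton steps in coordinates of small curvature, so the argument does not extend directly to a common step size or to curvature-weighted selection. Nor does it decide whether sparse perturbations, or a few random indices added to each greedy block, are enough for polynomial escape.

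\appendix
\section{An estimate for rotation invariant perturbations}\label{app}

We use the following standard fact~\cite[Chapter~3]{ag}. Let $\varphi$ be lower semicontinuous on an open set, with values in $[0,+\infty]$. Suppose that its value at each point is at least its average over every sufficiently small sphere centered there. Then the same inequality holds for the boundary of every closed ball contained in the set. The hypothesis holds at points where $\varphi=+\infty$, and at points near which $\varphi$ is twice continuously differentiable with $\Delta\varphi\le0$.

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Let $E$ be a subspace of dimension $M+4$ containing the rows of $A$ and $B$. The projection of $\xi$ onto $E$ is rotation invariant in $E$. It is therefore enough to treat $\xi=r\vartheta$, where $r>0$ is fixed and $\vartheta$ is uniform on the unit sphere of $E$. For $\zeta\in E$, write
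\[
a'=a+A\zeta,\qquad b'=b+B\zeta,\qquad\varphi(\zeta)=\Psi(a',b').
\]

\emph{Case 1: $\norm a\le9r$.} On the sphere of radius $r$ we have $\norm{a'}\le10r$. Relative to the uniform law on the unit ball of $\R^M$, the vector $B\vartheta$ has density $\frac{M+2}2(1-\norm t^2)\le\frac{M+2}2$. The average of $\norm t^{-d}$ over a ball of radius $1$ is largest when the ball is centered at the origin, where it equals $M/(M-d)\le2$. Hence
\[
\E\,\varphi(r\vartheta)\le10^d\,\E\norm{b/r+B\vartheta}^{-d}\le(M+2)10^d\le D .
\]

\emph{Case 2: $\norm a>9r$ and $\norm b>\norm a/6$.} On the sphere of radius $r$ we have $\norm{a'}\le\frac{10}9\norm a$ and $\norm{b'}\ge\frac1{18}\norm a$. Hence $\varphi\le20^d\le D$ there.

\emph{Case 3: $\norm a>9r$ and $\norm b\le\norm a/6$.} On the closed ball of radius $r$ we have $\norm{a'}\ge\frac89\norm a$ and $\norm{b'}\le\frac5{18}\norm a$. This ball is thus contained in the open set $\Omega=\{\zeta\in E\colon3\norm{b'}<\norm{a'}\}$. Since $A$ and $B$ have orthonormal rows, at points of $\Omega$ with $b'\ne0$ we have
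\[
\Delta\norm{a'}^d=d(d+2)\norm{a'}^{d-2},\qquad
\Delta\norm{b'}^{-d}=-d(M-2-d)\norm{b'}^{-d-2}.
\]
The gradients of these two functions have norms $d\norm{a'}^{d-1}$ and $d\norm{b'}^{-d-1}$. Put $t=\norm{b'}/\norm{a'}<1/3$. The product rule and the identities $d+2=M-2-d=M/2$ give
\[
\Delta\varphi\le\frac{d\,\varphi}{\norm{b'}^2}\Bigl(\frac M2t^2+2dt-\frac M2\Bigr)\le\frac{dM\varphi}{2\norm{b'}^2}(t^2+2t-1)\le0 .
\]
At the remaining points of $\Omega$ we have $\varphi=+\infty$, and $\varphi$ is continuous on $\Omega$ as a map into $[0,+\infty]$. The fact recalled above gives $\E\,\varphi(r\vartheta)\le\varphi(0)=\Psi(a,b)$.
\end{proof}

\end{document}
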